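\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cvar}{\mathrm{CVaR}_{\alpha}}

\title{Risk-Averse Multi-Armed Bandits with Causal Bounds:
An Elementary Regret Analysis without Confidence Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the regret theorem of Shen,
Dunn and Zavlanos for multi-armed bandits with causal bounds on the
Conditional Value at Risk (CVaR). The theorem bounds the expected number of
pulls of a sub-optimal arm by zero, a constant or a logarithm of the horizon,
depending on the causal upper bound of that arm. The existing proof imports
an earlier regret analysis, which rests on the Dvoretzky--Kiefer--Wolfowitz
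inequality with Massart's sharp constant. We show that no uniform control of
the empirical distribution function is needed. Specifically, we prove two
estimates for a single binomial variable, integrate them over the reward
range, and apply Markov's inequality. The proof is self-contained, applies to
the unchanged algorithm and to all bounded reward distributions, and gives
the same logarithmic term with smaller additive constants.
\end{abstract}

\section{Introduction}
In a risk-averse multi-armed bandit (MAB) problem, a learner looks for the
arm whose worst outcomes are best, as measured, e.g., by the Conditional
Value at Risk (CVaR). Data recorded by an expert can shorten this search.
When the data are confounded, they need not determine the CVaR of an arm, but
they confine it to an interval, whose endpoints are called causal bounds.

Clipping an Upper Confidence Bound (UCB) at a causal bound was proposed for
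risk-neutral bandits in \cite{zhang}; see \cite{crl} for a recent account.
Shen, Dunn and Zavlanos \cite{shen} combine this idea with the CVaR-UCB
algorithm of Tamkin et al.\ \cite{tamkin}, whose index is the CVaR of an
empirical cumulative distribution function (CDF) that has been shifted down
and truncated at zero. Their main result \cite[Theorem 3]{shen} bounds the
expected number of pulls of each sub-optimal arm. Its proof takes the
probability estimates from \cite[Theorem A.6]{tamkin}, where they are derived
from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{dkw} in the
sharp form due to Massart \cite{massart}.

Confidence bounds built from a shifted CDF go back to Anderson
\cite{anderson} and are developed for the CVaR in \cite{thomas,liang,budde}.
In particular, \cite{liang} refine the problem-dependent constant in the
regret of CVaR-UCB. These works all begin by placing the whole CDF in a
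confidence band, and the band is the deep step. The shortest proof of the
sharp DKW inequality that we know, by Reeve \cite{reeve}, uses a
continuous-parameter reverse martingale, Doob's maximal inequality, a minimax
lemma and a Pinsker-type inequality. Scalar concentration is known to suffice
for an index that adds a bonus to the empirical CVaR \cite{brown}. However,
the shifted index is at most the corresponding additive one, so the optimism
of the latter does not carry over.

In this work, we prove the theorem of \cite{shen} without a band. The CVaR is
an integral over reward levels, and at each level the empirical CDF is a
binomial proportion. We bound an expectation at each level separately,
integrate, and only then pass to a probability. The truncation at zero
matters only at levels where the true CDF is very small, and a monotonicity
property of the binomial distribution takes care of those. As a result, the
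proof uses no martingale, no maximal inequality and no union bound over
reward levels.

The closest works are \cite{shen,tamkin}. As they do, we count pulls by the
standard UCB argument \cite[Chapter 7]{lattimore}. The confidence statement
that feeds this argument, Lemma~\ref{lem:index} below, is also a known
consequence of the sharp DKW inequality. Our contribution is its direct
proof, which we have not seen elsewhere and in which the few lines of
Lemma~\ref{lem:bin} take the place of Massart's theorem. The ingredients are
classical: Hoeffding's lemma \cite{hoeffding}, size-biasing of the binomial
distribution, and Markov's inequality applied to a positive part, as in
\cite{bentkus,pinelis}. We prove what we need of each.

Section~\ref{sec:problem} fixes the model and the algorithm.
Section~\ref{sec:conf} establishes the confidence bounds, and
Section~\ref{sec:regret} deduces the theorem. Section~\ref{sec:example}
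explains by an example how pulls must be counted, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}\label{sec:problem}
Consider $K$ arms, a horizon $n\geq1$ and a risk level $\alpha\in(0,1]$. Each
arm $x$ has an infinite sequence of i.i.d.\ rewards in $[0,U]$ with CDF
$F_x$, and its $s$-th pull reveals the $s$-th term. The rewards need not be
discrete. Writing $z^+=\max\{z,0\}$, the CVaR of a reward $Y$ with CDF $F$ is
\cite{rockafellar}
\[
\cvar(F)=\sup_{\nu}\Big\{\nu-\frac1\alpha\E[(\nu-Y)^+]\Big\}.
\]
The expression in braces is negative for $\nu<0$ and equals
$\int_0^\nu(1-F(y)/\alpha)\,dy$ for $\nu\geq0$. This integrand is
nonincreasing, and it is nonpositive for $y\geq U$. Therefore,
\begin{equation}\label{eq:cvar}
\cvar(F)=\frac1\alpha\int_0^U(\alpha-F(y))^+\,dy.
\end{equation}

Let $\mu_x=\cvar(F_x)$, $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$. The
learner is given causal bounds $l_x\leq\mu_x\leq h_x$, and we set
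$l_{\max}=\max_x l_x$. As in \cite[Theorem 3]{shen}, only the validity of
these bounds is used, not the way they are computed.

Let $\hat F_{x,s}$ be the empirical CDF of the first $s$ rewards of arm $x$,
and define
\begin{align*}
\epsilon_s&=\sqrt{\ln(2n^2)/(2s)},\\
\tilde F_{x,s}(y)&=\big(\hat F_{x,s}(y)
   -\epsilon_s\mathbb{I}\{0\leq y<U\}\big)^+,\\
B_{x,s}&=\cvar(\tilde F_{x,s}).
\end{align*}
The function $\tilde F_{x,s}$ is again the CDF of a distribution on $[0,U]$,
so \eqref{eq:cvar} applies to it. In this notation, the method of \cite{shen}
is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Clipped CVaR-UCB of \cite{shen}}\label{alg}
\begin{algorithmic}[1]
\STATE Discard every arm with $h_x<l_{\max}$.
\STATE Initialize every remaining arm with one sample.
\FOR{$t=1,\dots,n$}
\STATE Pull a remaining arm $X_t$ that maximizes $\min\{B_{x,s_x},h_x\}$,
where $s_x$ is the current number of samples of arm $x$. Break ties
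arbitrarily.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The CVaR regret is $R_n^\alpha=\E[\sum_{t=1}^n\Delta_{X_t}]$, and the number
of pulls of arm $x$ is $T_x(n)=\sum_{t=1}^n\mathbb{I}\{X_t=x\}$. This count
leaves out the initial sample, as do the regret decomposition and the proof
in \cite{shen}; see Section~\ref{sec:example}.

\begin{problem}\label{problem}
Bound $\E[T_x(n)]$ for every sub-optimal arm of Algorithm~\ref{alg} at least
as tightly as \cite[Theorem 3]{shen}, without a uniform bound on
$\hat F_{x,s}-F_x$.
\end{problem}

For finitely many reward values, it is tempting to apply Hoeffding's
inequality at each value and take a union bound. This multiplies the failure
probability by the number of values, on which the theorem does not depend. We
integrate over the values instead.

\section{Confidence Bounds without a Band}\label{sec:conf}
In this section, we fix a sample size $s\geq1$ and write
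\[
\epsilon=\epsilon_s,\qquad c=\frac1{4s\epsilon},\qquad
\delta=e^{-2s\epsilon^2}=\frac1{2n^2}.
\]
We have $c<1$ and $c<2\epsilon$, because $c^{-2}=8s\ln(2n^2)$ and
$2\epsilon/c=4\ln(2n^2)$ both exceed $1$.

\subsection{Estimates at a Single Reward Level}
\begin{lemma}[Binomial Estimates]\label{lem:bin}
Let $p\in[0,1]$ and $s\hat p\sim\mathrm{Bin}(s,p)$. Then, for either sign,
\begin{equation}\label{eq:a}
\E\big[(c-\epsilon\pm(\hat p-p))^+\big]\leq\delta c.
\end{equation}
Moreover, if $p\leq c$, then
\begin{equation}\label{eq:b}
\E\big[(\hat p-\epsilon)^+\big]\leq\delta p.
\end{equation}
\end{lemma}
\begin{proof}
The function $\phi(\theta)=\ln(1-p+pe^\theta)$ satisfies $\phi(0)=0$,
$\phi'(0)=p$ and $\phi''=\phi'(1-\phi')\leq1/4$, so
$\phi(\theta)\leq p\theta+\theta^2/8$. Taking $\theta=\pm4\epsilon$ gives
$\E[e^{\pm(\hat p-p)/c}]\leq e^{2s\epsilon^2}$. Since
$(c+z)^+\leq ce^{z/c}$ for all real $z$, the left side of \eqref{eq:a} is at
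most $ce^{-4s\epsilon^2}e^{2s\epsilon^2}=\delta c$.

Next, the identity $\frac ks\binom sk=\binom{s-1}{k-1}$ gives
\[
\E\big[(\hat p-\epsilon)^+\big]
=p\,\E\Big[\Big(1-\frac{s\epsilon}{1+N_p}\Big)^+\Big],
\]
where $N_p\sim\mathrm{Bin}(s-1,p)$. The expectation on the right is
nondecreasing in $p$, since $N_p$ increases stochastically with $p$. At $p=c$
it is at most $\delta$, by \eqref{eq:a} with the plus sign. This proves
\eqref{eq:b}.
\end{proof}

\subsection{Integration over Reward Levels}
We use Markov's inequality in the following form. Let $V$ be a random
function and $w\geq0$ a deterministic function on an interval
$A\subseteq[0,U)$, both bounded and (jointly) measurable. Suppose that
\begin{equation}\label{eq:hyp}
\E\big[(V(y)+w(y))^+\big]\leq\delta w(y)\quad\text{for all }y\in A.
\end{equation}
Then
\begin{equation}\label{eq:markov}
P\Big(\int_A V(y)\,dy>0\Big)\leq\delta.
\end{equation}
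Indeed, put $Z=\int_A(V+w)^+$ and $W=\int_Aw$. The event in
\eqref{eq:markov} implies $Z>W$, while $\E[Z]\leq\delta W$ by Fubini's
theorem. If $W>0$, Markov's inequality gives \eqref{eq:markov}. If $W=0$,
then $Z=0$ almost surely and the event has probability zero.

\begin{lemma}[Index Deviations]\label{lem:index}
For every arm $x$,
\begin{align}
P(B_{x,s}<\mu_x)&\leq\delta,\label{eq:low}\\
P(B_{x,s}>\mu_x+2U\epsilon_s/\alpha)&\leq\delta.\label{eq:high}
\end{align}
\end{lemma}
\begin{proof}
For $y\in[0,U)$, abbreviate $p=F_x(y)$ and $\hat p=\hat F_{x,s}(y)$. Then
$s\hat p\sim\mathrm{Bin}(s,p)$ and $\tilde F_{x,s}(y)=(\hat p-\epsilon)^+$.
We will use the identity
\begin{equation}\label{eq:plus}
(a^+-b)^+=(a-b)^+\quad\text{for }b\geq0.
\end{equation}

a) Take $A=\{y\in[0,U):F_x(y)<\alpha\}$ and
\[
V=(\hat p-\epsilon)^+-p,\qquad w=\min\{p,c\}.
\]
By \eqref{eq:cvar}, we have $\alpha\mu_x=\int_A(\alpha-p)$ and
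$\alpha B_{x,s}\geq\int_A(\alpha-(\hat p-\epsilon)^+)$. Hence
$\alpha(\mu_x-B_{x,s})\leq\int_AV$, and it suffices to check \eqref{eq:hyp}.
If $p\leq c$, then $V+w=(\hat p-\epsilon)^+$, so \eqref{eq:hyp} is
\eqref{eq:b}. If $p>c$, then \eqref{eq:plus} with $b=p-c$ gives
$(V+w)^+=(c-\epsilon+\hat p-p)^+$, so \eqref{eq:hyp} is \eqref{eq:a}. This
proves \eqref{eq:low}.

b) Take $A=[0,U)$ and
\[
V=(p-\hat p+\epsilon)^+-2\epsilon,\qquad w=c.
\]
Since $\tilde F_{x,s}(y)\geq\hat p-\epsilon$, we have
\[
(\alpha-\tilde F_{x,s}(y))^+\leq(\alpha-p)^++(p-\hat p+\epsilon)^+.
\]
Integrating gives $\alpha(B_{x,s}-\mu_x)-2U\epsilon\leq\int_AV$. By
\eqref{eq:plus} with $b=2\epsilon-c$, we have
$(V+w)^+=(c-\epsilon-(\hat p-p))^+$, so \eqref{eq:hyp} is again
\eqref{eq:a}. This proves \eqref{eq:high}.
\end{proof}

\section{Regret Analysis}\label{sec:regret}
In this section, we solve Problem~\ref{problem}. Grouping the rounds by the
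arm pulled gives
\begin{equation}\label{eq:decomp}
R_n^\alpha=\sum_{x=1}^K\Delta_x\E[T_x(n)],
\end{equation}
so the regret is controlled by the following result. It is
\cite[Theorem 3]{shen} with the additive constants $1$ and $3$ lowered to
$1/2$ and $1$.

\begin{theorem}\label{thm}
Under Algorithm~\ref{alg}, every arm $x$ with $\Delta_x>0$ satisfies
\[
\E[T_x(n)]\leq
\begin{cases}
0,& h_x<l_{\max},\\
1/2,& l_{\max}\leq h_x<\mu^*,\\
1+\dfrac{4\ln(\sqrt2n)U^2}{\alpha^2\Delta_x^2},& h_x\geq\mu^*.
\end{cases}
\]
\end{theorem}
\begin{proof}
If $h_x<l_{\max}$, the arm is discarded and $T_x(n)=0$.

For the other cases, fix an optimal arm $x^*$. It is not discarded, since
$h_{x^*}\geq\mu^*\geq l_{\max}$. Let $G$ be the event that
$B_{x^*,s}\geq\mu^*$ for all $1\leq s\leq n$. By \eqref{eq:low}, $G$ fails
with probability at most $n\delta$. At the start of any round, $x^*$ has at
most $n$ samples, so on $G$ its clipped index is at least $\mu^*$. Thus, on
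$G$, arm $x$ can be pulled while it has $s$ samples only if
\begin{equation}\label{eq:pull}
\min\{B_{x,s},h_x\}\geq\mu^*.
\end{equation}

If $h_x<\mu^*$, then \eqref{eq:pull} never holds, so $T_x(n)=0$ on $G$. As
$T_x(n)\leq n$ always, $\E[T_x(n)]\leq n^2\delta=1/2$.

If $h_x\geq\mu^*$, let $m=4\ln(\sqrt2n)U^2/(\alpha^2\Delta_x^2)$ and
$u=\lfloor m\rfloor+1$. Then
$2U\epsilon_u/\alpha=\Delta_x\sqrt{m/u}<\Delta_x$, so \eqref{eq:high} gives
$P(B_{x,u}\geq\mu^*)\leq\delta$. On $G\cap\{B_{x,u}<\mu^*\}$, condition
\eqref{eq:pull} fails at $s=u$. The number of samples of $x$ starts at $1$
and therefore never exceeds $u$, i.e., $T_x(n)\leq u-1\leq m$. The
complementary event has probability at most $(n+1)\delta$, and hence
\[
\E[T_x(n)]\leq m+n(n+1)\delta\leq m+1.\qedhere
\]
\end{proof}

By \eqref{eq:decomp}, the regret vanishes if every sub-optimal arm has
$h_x<l_{\max}$, and it is at most $\frac12\sum_x\Delta_x$ if every
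sub-optimal arm has $h_x<\mu^*$. Since $G$ is defined by weak inequalities,
the proof also covers a tight causal bound $h_{x^*}=\mu^*$.

\section{An Example on Counting Pulls}\label{sec:example}
If the initial sample is counted as a pull, Theorem~\ref{thm} yields the
bounds $0$, $3/2$ and $2+m$, with $m$ as above. The first and third are still
within those of \cite{shen}. The middle bound of $1$ is false for this count,
which confirms that $T_x(n)$ must be read as in Section~\ref{sec:problem}.

To see this, take $\alpha=U=1$ and $n=100$. Let arm $1$ be
Bernoulli$(1/2)$ with $[l_1,h_1]=[0,1]$, and let arm $2$ always pay $1/4$,
with $[l_2,h_2]=[0,1/4]$. Arm $2$ falls under the middle case, and its
clipped index is always $1/4$. With positive probability, the first $80$
rewards of arm $1$ are zero. Then $B_{1,80}=\epsilon_{80}<1/4$, because
$\ln(100\sqrt2)<5$, and so arm $2$ is pulled by round $80$. Its expected
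number of samples, including the initial one, thus exceeds $1$.

\section{Conclusion}\label{sec:conclusion}
In this work, we derived the regret theorem of \cite{shen} from two binomial
estimates and Markov's inequality. A confidence band certifies all risk
levels at once, whereas the algorithm uses a single level $\alpha$ and so
depends on a single integral of the CDF. Bounding this integral directly
removes the sharp DKW inequality from the analysis, with no change to the
algorithm and no loss in the constants.

\begin{thebibliography}{99}
\bibitem{zhang} J. Zhang and E. Bareinboim, ``Transfer learning in
multi-armed bandits: A causal approach,'' in \emph{Proc. IJCAI}, 2017.

\bibitem{crl} E. Bareinboim, J. Zhang, and S. Lee, ``An introduction to
causal reinforcement learning,'' arXiv:2606.24160, 2026.

\bibitem{shen} Y. Shen, J. Dunn, and M. M. Zavlanos, ``Risk-averse
multi-armed bandits with unobserved confounders: A case study in emotion
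regulation in mobile health,'' arXiv:2209.04356, 2022.

\bibitem{tamkin} A. Tamkin, R. Keramati, C. Dann, and E. Brunskill,
``Distributionally-aware exploration for CVaR bandits,'' in \emph{NeurIPS
Workshop on Safety and Robustness in Decision Making}, 2019.

\bibitem{dkw} A. Dvoretzky, J. Kiefer, and J. Wolfowitz, ``Asymptotic minimax
character of the sample distribution function and of the classical
multinomial estimator,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 642--669,
1956.

\bibitem{massart} P. Massart, ``The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol. 18,
pp. 1269--1283, 1990.

\bibitem{anderson} T. W. Anderson, ``Confidence limits for the expected value
of an arbitrary bounded random variable with a continuous distribution
function,'' \emph{Bull. Int. Statist. Inst.}, vol. 43, pp. 249--251, 1969.

\bibitem{thomas} P. S. Thomas and E. Learned-Miller, ``Concentration
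inequalities for conditional value at risk,'' in \emph{Proc. ICML}, 2019.

\bibitem{liang} H. Liang and Z.-Q. Luo, ``A distribution optimization
framework for confidence bounds of risk measures,'' in \emph{Proc. ICML},
2023, arXiv:2306.07059.

\bibitem{budde} C. E. Budde, A. Hartmanns, T. Meggendorfer, M. Weininger, and
P. Wienh\"oft, ``Statistical model checking beyond means: Quantiles, CVaR,
and the DKW inequality,'' arXiv:2509.11859, 2025.

\bibitem{reeve} H. W. J. Reeve, ``A short proof of the
Dvoretzky--Kiefer--Wolfowitz--Massart inequality,'' arXiv:2403.16651, 2024.

\bibitem{brown} D. B. Brown, ``Large deviations bounds for estimating
conditional value-at-risk,'' \emph{Oper. Res. Lett.}, vol. 35, pp. 722--730,
2007.

\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari, \emph{Bandit
Algorithms}. Cambridge University Press, 2020.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of
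bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58,
pp. 13--30, 1963.

\bibitem{bentkus} V. Bentkus, ``On Hoeffding's inequalities,'' \emph{Ann.
Probab.}, vol. 32, pp. 1650--1673, 2004.

\bibitem{pinelis} I. Pinelis, ``An optimal three-way stable and monotonic
spectrum of bounds on quantiles: A spectrum of coherent measures of financial
risk and economic inequality,'' arXiv:1310.6025, 2013.

\bibitem{rockafellar} R. T. Rockafellar and S. Uryasev, ``Optimization of
conditional value-at-risk,'' \emph{J. Risk}, vol. 2, no. 3, pp. 21--41, 2000.
\end{thebibliography}
\end{document}
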